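# A random parameter cannot beat the maximum likelihood estimate: a one-line proof for mixture-of-experts VAEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixture-of-experts variational autoencoders (VAEs) learn to predict one modality, such as an image, from another, such as its label. Wolff et al. (2022) proved that, within a single class, a constant maximum likelihood decoder maximizes this prediction objective. We prove their theorem at full strength in one line. The gain is in presentation only: the line condenses their already short argument, and we did not find a proof that needs fewer facts about expectation. We also show that each of the three facts it uses can be recovered from the statement of the theorem.

## 1 Introduction

In *surjective* data, many observations share one label. An encoder that sees only the label cannot distinguish these observations. Nevertheless, the MMVAE (Shi et al., 2019) trains its decoder to reconstruct each of them from that encoder's output.

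Wolff et al. (2022, Theorem 1) showed that, for a single class, the decoder loses nothing on this task by ignoring its input. Theirs is the simplest earlier proof that we know, and our argument derives from it. The underlying principle is older. For example, Masegosa (2020, Lemma A.4) records that a point mass at the best parameter minimizes the expected log-loss among all distributions over parameters. Daunhawer et al. (2022, Theorem 1) prove a related limitation of mixture-based VAEs on discrete data. Their bound involves conditional entropies and does not identify the best decoder in a given parametric family. We do not invoke any of these results.

## 2 Method

Fix a target modality $m$. Let $x_1,\dots,x_N$ be its training observations, and let $y_1,\dots,y_N$ be their labels. The label encoder is a probability distribution $q_\phi(\cdot\mid y)$ over a latent variable $g$. The decoder maps $g$ measurably to a parameter $\tau(g;\theta)$ of a family $f(x\mid t)$ of densities or mass functions. The objective is

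$$
L(\theta,\phi)=\sum_{n=1}^N \mathbb E_{g\sim q_\phi(\cdot\mid y_n)}\big[\log f(x_n\mid\tau(g;\theta))\big]. \tag{1}
$$

This is the objective $L_m$ of Wolff et al., who write $x_m^{(n)},x_M^{(n)},r_M,f_m,\tau_m$ for our $x_n,y_n,q_\phi,f,\tau$. As their statement implicitly does, we assume that (1) is defined: the integrands are measurable, and $\infty-\infty$ does not occur. Finite sums and expectations then commute, even for infinite values.

Write $\ell(t)=\sum_{n=1}^N\log f(x_n\mid t)$. A *maximum likelihood estimate* is a parameter $\hat t$ with $\ell(t)\le\ell(\hat t)$ for all $t$.

**Theorem 1** (Wolff et al., 2022). *Let $y_1=\dots=y_N=c$. Suppose that $\tau(g;\hat\theta)=\hat t$ for all $g$, where $\hat t$ is a maximum likelihood estimate. Then $L(\theta,\phi)\le L(\hat\theta,\phi)$ for all $\theta$ and $\phi$.*

*(Proof)* Every expectation in (1) is over $g\sim q_\phi(\cdot\mid c)$, so

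$$
L(\theta,\phi)=\mathbb E\big[\ell(\tau(g;\theta))\big]\le\ell(\hat t)=L(\hat\theta,\phi).\qquad\blacksquare \tag{2}
$$

In words, the shared label makes the objective the average log-likelihood of one random parameter. An average cannot exceed the maximum, and the constant decoder attains the maximum.

The original proof carries the encoder density and the sum over the data through two integrals, and then identifies the second integral with the objective at $\hat\theta$. In (2), the number $\ell(\hat t)$ replaces that second integral. This also displays the optimal value and shows that it does not depend on $\phi$. Both proofs rest on the same three facts:

1. All observations are averaged in the same way.
2. The average is additive.
3. The average is monotone.

App. A shows that the general conclusion fails for an averaging rule that lacks any one of them.

## 3 Example

Let $f(x\mid t)=\mathcal N(x\mid t,\sigma^2I)$ with $\sigma>0$ fixed, and let $\bar x$ be the class mean. Expanding the squares gives

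$$
\ell(\bar x)-\ell(t)=\frac{N}{2\sigma^2}\|t-\bar x\|^2.
$$

Hence $\hat t=\bar x$, and the two equalities in (2) yield

$$
L(\hat\theta,\phi)-L(\theta,\phi)=\frac{N}{2\sigma^2}\,\mathbb E\|\tau(g;\theta)-\bar x\|^2 .
$$

Under the assumptions of Theorem 1, a decoder is therefore optimal exactly when its mean equals $\bar x$ for $q_\phi(\cdot\mid c)$-almost every $g$. Like the theorem, this statement concerns the term (1) alone. The other terms of the MMVAE objective can favor a nonconstant decoder.

## 4 Conclusion

The theorem of Wolff et al. reduces to the comparison of an average with a maximum. Our proof is shorter than theirs and equally general, but it uses the same idea, so we do not claim a conceptually simpler one. Proposition 2 below indicates why little room remains, although it is not a lower bound on the length of a proof.

## A The conclusion of Theorem 1 forces all three facts

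The proof of Theorem 1 does not depend on this appendix. Here we replace the expectations in (1) by general averaging rules and ask for which rules the theorem survives. The argument adapts the classical proof that coherent previsions are additive and monotone (de Finetti, 1974; see also Walley, 1991). We add only the translation into likelihoods.

An *averaging rule* is a real-valued functional $A$ on the bounded measurable functions of $g$ such that

$$
A[a-u]=a-A[u]\qquad\text{for all }u\text{ and all constants }a.
$$

Taking $a=0$ gives $A[-u]=-A[u]$. It follows that $A[a+u]=a+A[u]$ and $A[a]=a$. Examples are the mean and the midpoint of the median interval under any distribution. Neither additivity nor monotonicity is assumed.

For averaging rules $A_1,\dots,A_N$, and decoders for which the functions in brackets are bounded and measurable, define

$$
L^A(\theta)=\sum_{n=1}^N A_n\big[\log f(x_n\mid\tau(\cdot\,;\theta))\big].
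$$

**Proposition 2.** *For $N\ge3$, the following are equivalent.*

*(a) For every family $f$, all data $x_1,\dots,x_N$, and all such decoders, $L^A(\theta)\le L^A(\hat\theta)$ whenever $\tau(\cdot\,;\hat\theta)$ is constant and equal to a maximum likelihood estimate.*

*(b) The rules $A_1,\dots,A_N$ coincide, and the common rule is additive and monotone.*

*(Proof)* If (b) holds, then (2), with the common rule in place of $\mathbb E$, gives (a).

Assume (a). Let $u_1,\dots,u_N$ be measurable functions with $|u_n|\le b$ for some $b<\infty$, and with $\sum_n u_n\le0$ everywhere. Put $\varepsilon=e^{-b}/(N+1)$. For parameters $t\in[-b,b]^N$ with $\sum_n t_n\le0$, define a distribution on $\{0,1,\dots,N\}$ by

$$
f(n\mid t)=\varepsilon e^{t_n}\quad(1\le n\le N),\qquad f(0\mid t)=1-\varepsilon\sum_{n=1}^N e^{t_n}>0 .
$$

For the data $x_n=n$, we have $\ell(t)=N\log\varepsilon+\sum_n t_n$, so $\hat t=0$ is a maximum likelihood estimate. Apply (a) to $\tau(g;\theta)=(u_1(g),\dots,u_N(g))$ and $\tau(g;\hat\theta)=0$. Cancelling $N\log\varepsilon$ gives

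$$
\sum_{n=1}^N A_n[u_n]\le0. \tag{3}
$$

If $\sum_n u_n=0$, then (3) also applies to $-u_1,\dots,-u_N$, and so it holds with equality. We now make three choices, each time setting the unspecified functions to zero.

1. For $i\ne j$, the choice $u_i=u$, $u_j=-u$ gives $A_i[u]=A_j[u]$. Call the common rule $A$.
2. The choice $u_1=u$, $u_2=v$, $u_3=-u-v$ gives $A[u+v]=A[u]+A[v]$.
3. For $u\le v$, the choice $u_1=u$, $u_2=-v$ gives $A[u]\le A[v]$.

This proves (b). $\blacksquare$
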